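\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ket}[1]{|#1\rangle}

\title{The Exact Noise Tolerance of the\\ Quantum Privacy-Preserving Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the quantum privacy-preserving perceptron of Ying, Ying and Feng, the classifier is tested on the true training examples but updated with copies distorted by private noise. Their correctness theorem states that training terminates if the noise has mean zero, and gives no rate. We determine exactly which noise the unmodified protocol tolerates: the expected number of updates is finite on every separable training set if and only if the noise is integrable and its mean has Euclidean norm less than $2$. The threshold does not depend on the margin. Almost sure termination needs no mean at all, and holds for centred Cauchy noise of any scale. For centred sub-Gaussian noise of level $\sigma$, and $N$ examples of dimension $k$, radius $R$ and margin $\gamma$, the expected number of updates is
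\[
O\Big(\frac{R^2}{\gamma^2}+\frac{\sigma^2}{\gamma^2}\min\Big\{k,\ \frac{R^2}{\gamma^2}\ln\Big(1+\frac{N\gamma^2}{R^2}\Big)\Big\}\Big).
\]
Under mild conditions on the parameters, we prove a matching lower bound for the noise term.
\end{abstract}

\section{Introduction}
Adding random noise to training examples is one of the oldest ways to protect them, and it normally costs accuracy. Ying, Ying and Feng \cite{YYF} avoided this cost for the perceptron \cite{Ros}. In their protocol, the data user Bob learns through a quantum data system whether his classifier errs on a true example of the data provider Alice. He then updates it with a distorted copy of that example. Their correctness theorem \cite[Theorem 5.1]{YYF} states that, on separable data and with noise of mean zero, Bob eventually obtains a classifier that is correct on all the true examples. Alice can therefore keep her noise generator secret, apart from its mean.

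This leaves two questions. Which generators can Alice use? How much time does the noise cost? We answer both without changing the protocol.
\begin{itemize}
\item \textbf{A necessary and sufficient condition.} For every $p\ge1$, the number of updates has a finite $p$-th moment on all separable sets if and only if the noise $r$ satisfies $\E\|r\|^p<\infty$ and $\|\E r\|<2$ (Theorem \ref{thm:main}). The case $p=1$ both weakens the hypothesis of \cite[Theorem 5.1]{YYF} and strengthens its conclusion. With finite variance, we obtain a polynomial bound for every fixed admissible mean (Theorem \ref{thm:poly}).
\item \textbf{Noise without a mean.} Training terminates almost surely under symmetric noise with tails $O(1/s)$. The tail exponent $1$ cannot be lowered (Theorem \ref{thm:heavy}).
\item \textbf{The cost of centred noise.} For sub-Gaussian noise we give a bound that stays bounded as the dimension grows and is logarithmic in the number of examples (Theorem \ref{thm:upper}). Its noise term is optimal up to an absolute constant (Theorem \ref{thm:lower}).
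\end{itemize}

Section \ref{sec:pre} recalls the protocol. Section \ref{sec:general} treats general noise, and Section \ref{sec:centred} treats centred noise. Section \ref{sec:data} comments on the quantum data system, and Section \ref{sec:conc} lists what remains open. The theorems are proved in the Appendix.

\subsection{Related Works}
The closest work is \cite{YYF}, whose proof combines Novikoff's argument \cite{Nov} with a law of large numbers. Cesa-Bianchi, Shalev-Shwartz and Shamir \cite{CSS} proved regret bounds for learning from examples with centred noise. Jain, Raj, Prakash and Varma \cite{JRPV} recently proved a finite-horizon mistake bound for a distributed perceptron whose messages carry centred noise of finite variance. General analyses of biased stochastic gradients, such as \cite{AS}, give convergence up to an error determined by the bias. Here the final classifier is exactly correct, even when the bias is much larger than the margin.

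In differentially private learning, Song, Steinke, Thakkar and Thakurta \cite{SSTT} showed that noisy gradient descent on linear models pays for the rank of the data rather than its dimension. Nguyen, Ullman and Zakynthinou \cite{NUZ} removed the dimension for large-margin halfspaces by first applying a random projection. Our bound can be far below the rank bound, and the algorithm makes no projection.

We borrow two techniques. Summing subgradient inequalities over time lags and passing to the frequency domain is the multiplier method of Zames and Falb \cite{ZF}. Freezing a constraint of a random walk once it becomes tight is the device of Lovett and Meka \cite{LM}.

\section{Preliminary}\label{sec:pre}

\subsection{The Protocol}
Alice holds examples $(x_i,c_i)\in\R^k\times\{0,1\}$ for $1\le i\le N$, and a generator of independent copies of a random vector $r\in\R^k$. The coordinates of $r$ need not be independent. Bob holds $\omega=(w,b)\in\R^{k+1}$, initially $0$. His classifier is $f(x)=1$ if the \emph{score} $w\cdot x+b$ is positive, and $f(x)=0$ otherwise.

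Training proceeds in \emph{passes}, each of which visits every example once. A visit to example $i$ has two steps.
\begin{itemize}
\item[\textbf{S1}] Bob obtains the bit $f(x_i)$ from the data system.
\item[\textbf{S2}] If $f(x_i)\ne c_i$, the visit is a \emph{mistake}. Bob then uses a freshly distorted copy $x_i+r$ to \emph{update}
\[
w\leftarrow w+(2c_i-1)(x_i+r),\qquad b\leftarrow b+(2c_i-1).
\]
\end{itemize}
The protocol terminates after the first pass without a mistake, so its output classifies all the true examples correctly. We consider honest executions, with no cap on the number of passes. In \cite{YYF} each pass is ordered by a random XOR shift of the indices. We allow any orders, which may depend on the past but not on future noise.

\subsection{Notations}
Let $M\le\infty$ be the total number of updates. There are at most $M+1$ passes. Put $z_i=(2c_i-1)(x_i,1)$. A visit to $i$ is a mistake if $z_i\cdot\omega<0$, and is not one if $z_i\cdot\omega>0$.

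A training set is \emph{separable} if some classifier is correct on it. Equivalently, after lowering $b$ slightly, there are a unit vector $u$ and numbers $R,\gamma>0$ with
\begin{equation}\label{eq:margin}
\|z_i\|\le R,\qquad u\cdot z_i\ge\gamma\qquad(1\le i\le N).
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and $s_+=\max\{s,0\}$.

The $t$-th update uses example $i_t$, sign $\lambda_t=2c_{i_t}-1$ and noise $r_t$, and produces $\omega_t$. In \cite{YYF} noise is drawn at every visit. It does not affect whether that visit is a mistake, so we may draw it only at updates. Thus there is a filtration $(\mathcal F_t)$ in which $i_t$ and the event $\{M\ge t\}$ are $\mathcal F_{t-1}$-measurable, while $r_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. For $t>M$ we set $i_t=1$ and keep drawing noise.

\subsection{Random Walks}
Besides standard martingale and Gaussian inequalities, we use the following.
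\begin{fact}\label{fact}
Let $W_t$ be a sum of $t$ independent copies of a real random variable $X$, and let $\tau=\inf\{t\ge1:W_t>0\}$.
\begin{enumerate}
\item \cite[Section XII.2]{Fel} We have $\E\tau<\infty$ if and only if $W_t\to+\infty$ almost surely. For integrable $X$, this holds if and only if $\E X>0$, and $\E X<0$ implies $\Pr(\tau=\infty)>0$.
\item \cite[Theorem 3.3.1]{Gut} If $0<\E X<\infty$ and $p\ge1$, then $\E\tau^p<\infty$ if and only if $\E(-X)_+^p<\infty$.
\end{enumerate}
\end{fact}

\section{Correctness under General Noise}\label{sec:general}

\subsection{The Basic Idea}
A small example shows where the number $2$ comes from.
\begin{exam}
Let $\E r=m\neq0$, and take the two examples $(-m/2,1)$ and $(-m,0)$. The score of $-m/2$ changes on average by $1-\|m\|^2/4$ at an update on the first example, and by $-1$ at an update on the second. If $\|m\|\ge2$, this score is a supermartingale that starts at $0$ and must be positive at termination. Optional stopping then forces $\E M=\infty$.
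\end{exam}

In general, an update on example $i$ moves $\omega$ on average by $Az_i$, where
\begin{equation}\label{eq:A}
A=\begin{pmatrix}I_k&m\\0&1\end{pmatrix}.
\end{equation}
The symmetric part of $A$ is positive definite exactly when $\|m\|<2$. Since $A$ is not symmetric, Novikoff's estimate of $\|\omega\|^2$ is lost. We use instead that a block of passes is an approximate subgradient step, multiplied by $A$, for the convex function $\sum_i(-z_i\cdot\omega)_+$. We compare each block with all earlier ones, using weights that decay as a power of the lag. The power is chosen so that the rotation caused by $A$ cannot cancel the progress made along $u$.

\subsection{Theoretical Analysis}
Our main result assumes nothing about the distribution of the noise.
\begin{thm}\label{thm:main}
Let $r$ be any random vector in $\R^k$, and let $p\ge1$. The following are equivalent.
\begin{enumerate}
\item $\E M^p<\infty$ for every separable training set and all orders of the passes.
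\item $\E M^p<\infty$ for every training set consisting of one example.
\item $\E\|r\|^p<\infty$ and $\|\E r\|<2$.
\end{enumerate}
Moreover, if $r$ is integrable and $\|\E r\|>2$, then $\Pr(M=\infty)>0$ for some separable training set.
\end{thm}

The proof is quantitative. Given $m$ with $\|m\|<2$, choose $a\in(0,1)$ so that $\kappa$ below is positive, and set
\begin{equation}\label{eq:J}
\kappa=\cos\frac{\pi a}{2}-\frac{\|m\|}{2},\qquad
J=\Big\lceil\Big(\frac{8NR^2}{a\kappa\gamma^2}\Big)^{1/a}\Big\rceil .
\end{equation}
\begin{thm}\label{thm:poly}
Assume \eqref{eq:margin}. If $m=\E r$ has norm less than $2$ and $V=\E\|r-m\|^2$ is finite, then
$\E M\le 2NJ+4J^2V/R^2$.
\end{thm}

\begin{rem}
Suppose Bob changes $b$ by $\pm\beta$ instead of $\pm1$, where $\beta>0$. Dividing $x_i$, $r$ and $w$ by $\sqrt\beta$, and $b$ by $\beta$, recovers the original protocol. The threshold therefore becomes $2\sqrt\beta$, and Alice needs to disclose only an upper bound on the norm of the mean.
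\end{rem}

If we ask only for almost sure termination, as in \cite{YYF}, the mean need not exist.
\begin{thm}\label{thm:heavy}
\begin{enumerate}
\item Suppose $r-m$ is symmetrically distributed for some $m$ with $\|m\|<2$, and $\sup_{s>0}s\Pr(\|r-m\|>s)<\infty$. Then $M<\infty$ almost surely on every separable training set.
\item Let $k=1$, and let $r$ be nondegenerate and symmetric $\alpha$-stable with $\alpha<1$. Then $\Pr(M=\infty)>0$ on the training set $\{(1,0),(2,1)\}$.
\end{enumerate}
\end{thm}
Part 1 covers independent centred Cauchy coordinates of any scale.

The arguments of \cite{Nov,YYF} apply to an arbitrary sequence of mistakes. No argument of that kind can prove Theorem \ref{thm:main}, because without passes an arbitrarily small bias can prevent termination.
\begin{thm}\label{thm:order}
Let $k\ge2$, and let the noise be a constant $m$ with $0<\|m\|<2$. There are a finite separable set and an infinite sequence of its examples such that, starting from $\omega=0$, every example in the sequence is a mistake when it is visited.
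\end{thm}
The first $N$ terms of this sequence form a training set on which the first pass can make $N$ updates, with $R$ and $\gamma$ independent of $N$. So some dependence on $N$ in Theorem \ref{thm:poly} is necessary.

\section{Running Time under Centred Noise}\label{sec:centred}

\subsection{Theoretical Analysis}
For $\sigma>0$, call $r$ \emph{$\sigma$-sub-Gaussian} if $\E e^{y\cdot r}\le e^{\sigma^2\|y\|^2/2}$ for all $y\in\R^k$. This includes independent centred coordinates that are bounded or normal. Define
\[
\Gamma=R^2/\gamma^2\ge1,\qquad k_*=\min\{k,\ \Gamma\ln(1+N/\Gamma)\}.
\]
\begin{thm}\label{thm:upper}
There is an absolute constant $C$ such that, under \eqref{eq:margin} and for $\sigma$-sub-Gaussian noise,
\[
\E M\le(\E M^2)^{1/2}\le C\,\frac{R^2+\sigma^2k_*}{\gamma^2}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $R^2\ge2$, $0<\gamma\le R/2$ and $k_*\ge C\ln\ln(16+\sigma/\gamma)$, and let $r$ be normal with mean $0$ and covariance $\sigma^2I_k$. Then some training set of $N$ examples satisfies \eqref{eq:margin} and, for all orders of the passes,
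\[
\Pr\Big(M\ge\frac{\sigma^2k_*}{256\gamma^2}\Big)\ge\frac12 .
\]
\end{thm}
In this range of parameters, the worst-case value of $\E M$ is thus $\Theta(\sigma^2k_*/\gamma^2)$ whenever $\sigma^2k_*\ge R^2$. Below that noise level, Novikoff's noiseless bound $R^2/\gamma^2$ holds up to a constant factor.

\subsection{Comparison with the Known Methods}
Taking expectations in Novikoff's proof gives $\E M\le(R^2+k\sigma^2)/\gamma^2$. The bound in \cite{JRPV} likewise depends on the total variance of the noise. Restricting attention to the span of the data, as in \cite{SSTT}, replaces $k$ by $\min\{k,N\}$. For fixed $R$, $\gamma$ and $\sigma$, and $k\ge N$, these methods give $O(N)$ updates. Theorems \ref{thm:upper} and \ref{thm:lower} show that the true order is $\ln N$.

\section{A Remark on the Data System}\label{sec:data}
Our theorems concern correctness, and use only that Step \textbf{S1} returns the right bit. They do not use the cheat-sensitivity statement \cite[Theorem 4.1]{YYF}, which fails if Bob keeps a quantum memory between calls.

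In that data system, Alice sends three registers in turn. One holds $(\ket0+\ket1)\ket x/\sqrt2$, and the other two hold the same test state $(\ket0\ket y\pm\ket1\ket{y'})/\sqrt2$. Bob should apply $U_f\ket c\ket z=(-1)^{cf(z)}\ket c\ket z$ to each. If he does so for any Boolean function $f$, Alice accepts with certainty.

\begin{exam}[Attack with memory]
Bob keeps one qubit, initially $\ket0$, for each string $z$. In every call he flips qubit $z$, controlled on Alice's register being $\ket1\ket z$. In the Hadamard basis of his memory this is $U_f$ controlled on a uniformly random $f$, so he is never detected.

Finally he measures his memory in the computational basis. Write $e_z$ for the string whose only $1$ is at position $z$. The outcome is $b_0e_x\oplus(b_1\oplus b_2)e_{y'}$, where $b_0,b_1,b_2$ are independent fair bits. With probability at least $1/4$ it equals $e_x$, which gives all of $x$.
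\end{exam}

This is the purification attack on quantum private queries \cite{GLM,HW}, written with Zhandry's recording of queries \cite{Zha}. During training it is easily avoided. The honest classifier is a function of the messages Alice has already sent, so she can compute $f(x_i)$ herself and announce it. Bob's actions then have no influence on what he receives, and all our theorems apply unchanged.

\section{Conclusion and Discussion}\label{sec:conc}
We have characterised the noise distributions for which the protocol of \cite{YYF} has finite expected running time, and found the worst-case cost of Gaussian noise. Three questions remain.
\begin{itemize}
\item \textbf{Almost sure termination.} We have not characterised it for all non-integrable distributions, or on the boundary $\|\E r\|=2$. In both cases the expected running time is infinite on some separable set.
\item \textbf{The exponent under bias.} The exponent $1/a$ in \eqref{eq:J} diverges as $\|m\|\to2$. We do not know whether it must.
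\item \textbf{Privacy.} If the mean is secret, averaging distorted copies identifies an example only up to a shift. The bits $f(x_i)$ also carry information, and we do not bound the total leakage.
\end{itemize}

\appendix
\section{Proofs for Theorems}

\subsection{Proof of Theorem \ref{thm:main}}
The proof rests on a deterministic lemma, which is proved in Section \ref{sec:path}.
\begin{lem}\label{lem:path}
Assume \eqref{eq:margin}. Let $m\in\R^k$ satisfy $\|m\|<2$, define $J$ by \eqref{eq:J}, and put $S_t=\sum_{s\le t}\lambda_s(r_s-m)$. For all noise sequences, all orders and every integer $0\le T\le M$,
\[
T\le J\Big(N+\frac1R\max_{t\le T}\|S_t\|\Big).
\]
\end{lem}

\textbf{3 implies 1.} Put $m=\E r$ and $\epsilon=R/(4J)$. Truncating at a high level and recentring, write $r_t-m=\xi_t+\zeta_t$. Here $\xi_t$ and $\zeta_t$ are fixed functions of $r_t$, the vector $\xi_t$ is bounded with mean zero, and $\E\|\zeta_t\|<\epsilon$.

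The walk $\sum_{s\le t}(\epsilon-\|\zeta_s\|)$ has positive drift and increments in $L^p$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times at which it reaches a strict new maximum. The gap $\tau_j-\tau_{j-1}$ is independent of $\mathcal F_{\tau_{j-1}}$ and is distributed as $\tau_1$, which lies in $L^p$ by Fact \ref{fact}. For $j\ge1$,
\begin{equation}\label{eq:ladder}
\sum_{s\le\tau_j}\|\zeta_s\|<\epsilon\tau_j .
\end{equation}

Call an integer $T$ \emph{good} if $T>2NJ$ and $\max_{t\le T}\|\sum_{s\le t}\lambda_s\xi_s\|\le\epsilon T$. These sums form a martingale with bounded increments. By Azuma's maximal inequality in each coordinate, the probability that some $T\ge j$ is not good decays exponentially in $j$.

Let $L$ be the first $j\ge1$ for which $\tau_j$ is good. Since $\tau_j\ge j$, the tail of $L$ decays exponentially. Since $\{L\ge j\}\in\mathcal F_{\tau_{j-1}}$, Minkowski's inequality gives
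\[
\|\tau_L\|_{L^p}\le\sum_{j\ge1}\big\|(\tau_j-\tau_{j-1})\mathbf 1_{\{L\ge j\}}\big\|_{L^p}
=\|\tau_1\|_{L^p}\sum_{j\ge1}\Pr(L\ge j)^{1/p}<\infty .
\]
At $T=\tau_L$, goodness and \eqref{eq:ladder} give $\max_{t\le T}\|S_t\|\le2\epsilon T$. The right side in Lemma \ref{lem:path} is then at most $NJ+T/2<T$. Hence $M<\tau_L$, and $\E M^p<\infty$.

\smallskip
\textbf{1 implies 2.} A set with one example is separable.

\smallskip
\textbf{2 implies 3.} On the set $\{(x,1)\}$, the number $M$ is the first time at which
\[
W_t^x=\sum_{s\le t}(1+\|x\|^2+x\cdot r_s)
\]
is positive. By Fact \ref{fact}, $W^x_t\to+\infty$ almost surely for every $x$.

Take $x=\pm e_j$, where $e_j$ is a coordinate vector. Then $|\sum_{s\le t}r_s\cdot e_j|\le2t$ for all large $t$, so $|r_t\cdot e_j|\le4t$ for all large $t$. By the second Borel--Cantelli lemma, $\sum_t\Pr(|r\cdot e_j|>4t)<\infty$. So $r$ is integrable; let $m$ be its mean.

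For $x=-m/2$ the drift of $W^x$ is $1-\|m\|^2/4$. It must be positive, so $\|m\|<2$. The second part of Fact \ref{fact}, applied with $x=\pm e_j$, now gives $\E|r\cdot e_j|^p<\infty$ for each $j$.

\smallskip
Finally, if $\|m\|>2$, the drift for $x=-m/2$ is negative, and Fact \ref{fact} gives $\Pr(M=\infty)>0$. \qed

\subsubsection{Proof of Lemma \ref{lem:path}}\label{sec:path}
Define $\psi_l$ by $(1-\zeta)^{-a}=\sum_{l\ge0}\psi_l\zeta^l$. Then $\psi_0=1$ and $\psi_l=\psi_{l-1}(l-1+a)/l$, so the sequence is positive and decreasing. Since $1+a/i\ge(1+1/i)^a$,
\begin{equation}\label{eq:psi}
\psi_J=\frac aJ\prod_{i=1}^{J-1}\Big(1+\frac ai\Big)\ge aJ^{a-1}.
\end{equation}
We need the following inequality for the matrix $A$ in \eqref{eq:A}. It is proved in Section \ref{sec:sector}.
\begin{lem}\label{lem:sector}
Let $g_1,\dots,g_J\in\R^{k+1}$, and let $g_j=0$ for $j\le0$. For every unit vector $u$,
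\[
\sum_{l=0}^{J-1}\psi_l\sum_{j=1}^Jg_j\cdot Ag_{j-l}\ \ge\ \kappa\sum_{l=0}^{J-1}\psi_l\sum_{j=1}^J(u\cdot g_j)(u\cdot g_{j-l}).
\]
\end{lem}

(1) \emph{Blocks.} We may assume $T>NJ$. Suppose update $T$ occurs in pass $P+1$. A pass has at most $N$ updates, so $P\ge J$. Put $B=\lfloor P/J\rfloor$, and divide the first $BJ$ passes into $J$ blocks of $B$ consecutive passes. Let block $j$ contain $n_j$ updates, and let $n=\sum_jn_j$. Each of these passes contains an update, and $P+1-BJ\le J$. Therefore
\begin{equation}\label{eq:n}
BJ\le n\le T\le n+NJ .
\end{equation}

Let $g_j$ be the sum of $z_{i_t}$ over the updates in block $j$. Then $g_j=B\sum_i\alpha_{ij}z_i$, where $\alpha_{ij}\in[0,1]$ is the fraction of the visits to $i$ in block $j$ that were mistakes. Put $v_j=A(g_1+\dots+g_j)$, with $g_j=v_j=0$ for $j\le0$. Put $\Delta=R\max_{t\le T}\|S_t\|$.

For $t\le T$ we have $\omega_t=A\sum_{s\le t}z_{i_s}+(S_t,0)$. Since $\|A\|\le3$, every classifier $\omega$ held during block $j$ satisfies
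\begin{equation}\label{eq:eta}
|z_i\cdot\omega-z_i\cdot v_j|\le\eta_j:=\Delta+3R^2n_j\qquad(1\le i\le N).
\end{equation}

(2) \emph{Upper estimate.} Fix $i$ and $j$, and write $s=z_i\cdot v_j$. By \eqref{eq:eta}, $\alpha_{ij}=0$ if $s>\eta_j$, and $\alpha_{ij}=1$ if $s<-\eta_j$. In these two cases, and also when $|s|\le\eta_j$,
\[
\alpha_{ij}s+(-s)_+\le\eta_j .
\]
Moreover $-\alpha_{ij}s'\le(-s')_+$ for every real $s'$. Let $F(v)=\sum_i(-z_i\cdot v)_+$. Taking $s'=z_i\cdot v$, adding the two inequalities and summing over $i$, we obtain
\[
g_j\cdot(v_j-v)\le B\big(F(v)-F(v_j)+N\eta_j\big)\qquad\text{for every }v\in\R^{k+1}.
\]
Now take $v=v_{j-h}$ with $1\le h\le J$, and sum over $j$. Since $F\ge0$ and $F(0)=0$, we have $\sum_{j=1}^J(F(v_{j-h})-F(v_j))\le0$. Using $B\le n/J$, we get
\[
Q_h:=\sum_{l=0}^{h-1}\sum_{j=1}^Jg_j\cdot Ag_{j-l}\le BN(J\Delta+3R^2n)\le Nn\Big(\Delta+\frac{3R^2n}{J}\Big).
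\]
The left side in Lemma \ref{lem:sector} equals $\sum_{h=1}^{J-1}(\psi_{h-1}-\psi_h)Q_h+\psi_{J-1}Q_J$. This is a convex combination of the $Q_h$, so it obeys the same bound.

(3) \emph{Lower estimate.} We have $u\cdot g_j\ge\gamma n_j$. By \eqref{eq:psi} and \eqref{eq:J}, the right side in Lemma \ref{lem:sector} is at least
\[
\kappa\psi_J\gamma^2\sum_{j'\le j}n_jn_{j'}\ge\frac{\kappa aJ^{a-1}\gamma^2n^2}{2}\ge\frac{4NR^2n^2}{J}.
\]
Comparing this with step (2) gives $n\le J\Delta/R^2$. Now \eqref{eq:n} proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:sector}}\label{sec:sector}
For $y=(y',y_0)\in\mathbb C^k\times\mathbb C$ we have
\[
\big|y^*Ay-\|y\|^2\big|\le\|m\|\,\|y'\|\,|y_0|\le\tfrac12\|m\|\,\|y\|^2 .
\]
So every complex number $K$ with $|\arg K|\le\pi a/2$ satisfies
\begin{equation}\label{eq:sector}
\mathrm{Re}(K\,y^*Ay)\ge\kappa|K|\,\|y\|^2\ge\kappa\,\mathrm{Re}(K)\,|u\cdot y|^2 .
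\end{equation}
For $0<\rho<1$, take $K=(1-\rho e^{\mathrm i\phi})^{-a}$ and $y=\sum_jg_je^{\mathrm ij\phi}$. The condition on $\arg K$ holds because $1-\rho e^{\mathrm i\phi}$ has positive real part. Averaging \eqref{eq:sector} over $\phi\in[0,2\pi]$ gives the claimed inequality with $\rho^l\psi_l$ in place of $\psi_l$. Both sides are finite sums, so we may let $\rho\to1$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}
Let $\tau=\min\{M,T\}$, a bounded stopping time. The process $S_t$ is a martingale with $\E\|S_\tau\|^2=V\E\tau$. Lemma \ref{lem:path} and Doob's inequality give
\[
\E\tau\le NJ+\frac{2J}{R}\sqrt{V\E\tau}\le NJ+\frac{\E\tau}{2}+\frac{2J^2V}{R^2}.
\]
Rearrange and let $T\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:heavy}}
In both parts, symmetry and the $\mathcal F_{t-1}$-measurability of $\lambda_t$ imply that $\lambda_t(r_t-m)$ is independent of $\mathcal F_{t-1}$ and distributed as $\xi=r-m$. So $S_t$ is a random walk with step $\xi$. In Part 2 we take $m=0$.

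\smallskip
\textbf{Part 1.} Choose $C>0$ with $\Pr(\|\xi\|>s)\le C/s$ for all $s$. Put $\epsilon=R/(2J)$ and $\delta=\epsilon^2/(8C)$. For large $T$, the probability that $T$ given steps all have norm at most $\delta T$ is at least $e^{-2C/\delta}$. Conditioned on this event, the steps are independent and symmetric, with second moment at most $2\int_0^{\delta T}2s(C/s)\,ds=4C\delta T$. By Kolmogorov's inequality, some partial sum exceeds $\epsilon T$ in norm with conditional probability at most $4C\delta/\epsilon^2=1/2$. Hence, for every $t$ and all large $T$,
\[
\Pr\Big(\max_{s\le T}\|S_{t+s}-S_t\|\le\epsilon T\ \Big|\ \mathcal F_t\Big)\ge q:=\tfrac12e^{-2C/\delta}.
\]
On this event, the right side in Lemma \ref{lem:path} is at most
\[
T/2+J\big(N+\max_{s\le t}\|S_s\|/R\big).
\]
Given $\mathcal F_t$, this is less than $T$ for large $T$, and then $M<T$. So $\Pr(M<\infty\mid\mathcal F_t)\ge q$ for all $t$. By L\'evy's zero--one law, $M<\infty$ almost surely.

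\smallskip
\textbf{Part 2.} A correct classifier has $w+b\le0<2w+b$. If it is reached after $t$ updates, then $t\ge1$ and $0<w\le-b\le t$. Since $|w-S_t|\le2t$, this forces $|S_t|\le3t$. It suffices to show that, with positive probability, this never happens. The rate of escape of stable walks is classical, and we include the short argument.

Let $q_n$ be the probability that $|S_t|\le6n$ for some $t\in[n,2n]$. After the first such time, each of the next $\lfloor n^\alpha\rfloor$ positions lies in $[-7n,7n]$ with probability at least $\Pr(|r|\le1)$, by scaling. Since $r$ has a bounded density,
\[
q_n\lfloor n^\alpha\rfloor\Pr(|r|\le1)\le\sum_{t=n}^{3n}\Pr(|S_t|\le7n)=O(n^{2-1/\alpha}).
\]
Thus $q_n=O(n^{-(1-\alpha)^2/\alpha})$, which is summable over the powers of two. So for some $n$, the event that $|S_t|>3t$ for all $t\ge n$ has positive probability. Given $S_n$, the vector $(S_1,\dots,S_{n-1})$ is independent of this event and has an everywhere positive density. Hence, with positive probability, $|S_t|>3t$ for all $t\ge1$. \qed

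\subsection{Proof of Theorem \ref{thm:order}}
Rotate the coordinates so that $m=\mu e_1$ with $0<\mu<2$. Then $q(s)=s^2+\mu s+1$ is positive for all real $s$. Let $\epsilon>0$ be small. For $s\in\R$ and $\lambda=\pm1$, let $[s,\lambda]$ denote the example $se_1+\lambda\epsilon e_2$ of class $(1+\lambda)/2$. The vector $e_2$ separates all these examples.

(1) \emph{Phases.} Write $y=(w_1,b)$ and $\ell_s(y)=sw_1+b$. After $t$ updates $w_2=\epsilon t$, so $[s,\lambda]$ is a mistake if $\lambda\ell_s(y)+\epsilon^2t<0$. Its update adds $\lambda(s+\mu,1)$ to $y$, and thus adds $\lambda q(s)$ to $\ell_s(y)$.

\emph{Phase $s$} visits $[s,-\mathrm{sign}\,\ell_s(y)]$ for as long as $|\ell_s(y)|>\epsilon^2t+q(s)$. All these visits are mistakes. Let $P_s$ be the projection onto $\ker\ell_s$ along $(s+\mu,1)$. A phase starting at $y$ moves along the segment from $y$ to $P_sy$ and makes $O(\|y\|)$ updates. If it ends at time $t'$, it ends within $O(1+\epsilon^2t')$ of $P_sy$. The constants depend only on $s$ and $\mu$.

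(2) \emph{An expanding cycle.} The functional $w_1-(s'+\mu)b$ is invariant under $P_{s'}$. Hence
\[
P_{s'}(1,-s)=\frac{1+s(s'+\mu)}{q(s')}\,(1,-s').
\]
Take equally spaced points $L=s_0>s_1>\dots>s_n=-L$, and let $\Pi=P_{s_0}P_{s_n}\cdots P_{s_1}$. Then $y_*=(1,-L)$ is an eigenvector of $\Pi$. As $n\to\infty$, its eigenvalue $\nu$ tends to
\[
\frac{1-L(L+\mu)}{q(L)}\exp\int_{-L}^L\frac{s+\mu}{q(s)}\,ds .
\]
As $L\to\infty$, this tends to $-\exp(\pi\mu/\sqrt{4-\mu^2})$. Fix $L$ and $n$ with $|\nu|>1$. Since $\Pi$ has rank one, $\Pi y=\nu\varphi(y)y_*$, where $\varphi(y_*)=1$ and $\varphi$ is a nonzero multiple of $w_1-(s_1+\mu)b$.

(3) \emph{Iteration.} A \emph{cycle} runs the phases $s_1,\dots,s_n,s_0$. If it leads from $(y,t)$ to $(y',t')$, then step (1) gives
\[
t'\le t+C\|y\|,\qquad\|y'-\Pi y\|\le C(1+\epsilon^2t'),
\]
with $C$ independent of $\epsilon$. Fix $\nu'\in(1,|\nu|)$ and $C_1>\max\{\|y_*\|,1/|\varphi(1,0)|\}$, and put $C_2=CC_1/(\nu'-1)$. Suppose
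\begin{equation}\label{eq:inv}
\|y\|\le C_1|\varphi(y)|,\qquad t\le C_2|\varphi(y)|,\qquad|\varphi(y)|\ge\epsilon^{-2}.
\end{equation}
Then $t'\le\nu'C_2|\varphi(y)|$, so $y'/(\nu\varphi(y))=y_*+O(\epsilon^2)$. For small enough $\epsilon$, it follows that $|\varphi(y')|\ge\nu'|\varphi(y)|$ and that $(y',t')$ again satisfies \eqref{eq:inv}.

Start by visiting $[s,+1]$ for a large $s$. This is a mistake at $\omega=0$, and gives $y=(s+\mu,1)$ and $t=1$, which satisfy \eqref{eq:inv}. Every later cycle increases $|\varphi(y)|$, and so contains an update. Only finitely many distinct examples are used. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Put $\xi_t=\lambda_t(r_t,0)$, which is $\sigma$-sub-Gaussian given $\mathcal F_{t-1}$. We split the noise into a part of low rank and a part that has little effect on any score. The next lemma, proved in Section \ref{sec:split}, shows that such a splitting suffices.
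\begin{lem}\label{lem:split}
Let $P_t$ be $\mathcal F_{t-1}$-measurable orthogonal projections on $\R^{k+1}$, and let $Y_t=\sum_{s\le t}(I-P_s)\xi_s$. Suppose random variables $X,K\ge0$ satisfy $\mathrm{rank}\,P_t\le K$ and $-z_i\cdot Y_t\le X+\gamma^2t/4$ for all $i$ and $t$. Then
\[
\|M\|_{L^2}\le4\gamma^{-2}\big\|2X+R^2+\sigma^2(K+1)\big\|_{L^2}.
\]
\end{lem}

First let every $P_t$ project onto the span of all the $z_i$. Then we can take $X=0$ and $K=\min\{k+1,N\}$. This proves the theorem if $k_*=k$. It also does so if $N\le\Gamma$, because then $\Gamma\ln(1+N/\Gamma)\ge N\ln2$.

Assume from now on that $N>\Gamma$ and $k_*=\Gamma\ln(1+N/\Gamma)$. Then
\begin{equation}\label{eq:kstar}
k_*\ge\Gamma\ln2,\qquad k_*\ge\ln(1+N),
\end{equation}
where the second bound is Bernoulli's inequality. Put
\[
\theta=\gamma^2/8,\qquad\varsigma=\sigma R,\qquad
\Delta=\frac{\varsigma^2}{\theta}\ln\frac N\Gamma\le8\sigma^2k_* .
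\]
We define $P_t$ and $Y_t$ recursively. Example $i$ is \emph{frozen}, permanently, at the first time $t$ at which $-z_i\cdot Y_t>\Delta+\theta t$. Let $P_t$ project onto the span of those $z_i$ that were frozen before time $t$. Then $z_i\cdot Y_t$ stays constant once $i$ is frozen.

(1) \emph{The rank.} The increments of $z_i\cdot Y_t$ are conditionally $\varsigma$-sub-Gaussian. So $\exp\big(2\theta\varsigma^{-2}(-z_i\cdot Y_t-\theta t)\big)$ is a positive supermartingale starting at $1$. By its maximal inequality, $i$ is ever frozen with probability at most $e^{-2\theta\Delta/\varsigma^2}=(\Gamma/N)^2$. Let $K$ be the number of examples that are ever frozen. Minkowski's inequality gives $\|K\|_{L^2}\le\Gamma$.

(2) \emph{The overshoot.} Let
\[
H=\sup_{i,\ t\ge1}\big(-z_i\cdot(Y_t-Y_{t-1})-\theta t\big)_+ .
\]
If $i$ is frozen at time $t$, then $-z_i\cdot Y_t\le\Delta+\theta(t-1)+H+\theta t$. Hence $-z_i\cdot Y_t\le\Delta+H+2\theta t$ for all $i$ and $t$, and we may take $X=\Delta+H$. For $y\ge0$,
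\[
\Pr(H>y)\le N\sum_{t\ge1}e^{-(y+\theta t)^2/(2\varsigma^2)}\le\Lambda e^{-y^2/(2\varsigma^2)},
\qquad\Lambda=\frac{2N\varsigma}{\theta}\le\frac{16N^2\sigma}{R}.
\]
Integrating this bound gives
\[
\E H^2\le2\varsigma^2\big(1+(\ln\Lambda)_+\big)\le\sigma^2R^2(8+4\ln N+2\sigma/R).
\]
By Young's inequality, $\|H\|_{L^2}=O(R^2+\sigma^2\ln(1+N))$. Lemma \ref{lem:split} and \eqref{eq:kstar} now give the theorem. \qed

\subsubsection{Proof of Lemma \ref{lem:split}}\label{sec:split}
Let $\tau=\min\{M,T\}$. For $t\le M$, put $\omega'_t=\omega_t-Y_t=\sum_{s\le t}(z_{i_s}+P_s\xi_s)$. Update $t$ is a mistake, so
\[
z_{i_t}\cdot\omega'_{t-1}\le-z_{i_t}\cdot Y_{t-1}\le X+\gamma^2(t-1)/4 .
\]
Given $\mathcal F_{t-1}$, the vector $P_t\xi_t$ has mean zero and second moment at most $\sigma^2\,\mathrm{rank}\,P_t$. Therefore
\begin{align*}
\E\|\omega'_\tau\|^2&\le\E\sum_{t\le\tau}\big(2z_{i_t}\cdot\omega'_{t-1}+R^2+\sigma^2\,\mathrm{rank}\,P_t\big)\\
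&\le\E\big[\tau(2X+R^2+\sigma^2K)\big]+\frac{\gamma^2}{4}\E\tau^2 .
\end{align*}
On the other hand, $\gamma\tau\le\|\omega'_\tau\|+|\sum_{t\le\tau}u\cdot P_t\xi_t|$, so
\[
\gamma^2\E\tau^2\le2\E\|\omega'_\tau\|^2+2\sigma^2\E\tau .
\]
Combining the two bounds gives $\gamma^2\E\tau^2\le4\E[\tau(2X+R^2+\sigma^2(K+1))]$. Apply the Cauchy--Schwarz inequality and let $T\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
(1) \emph{Parameters.} We have $\Gamma\ge4$, and $k,N\ge k_*\ge4$ if $C\ge4$. Define the positive integers
\[
h=\Big\lfloor\frac{\min\{\Gamma,k,N\}}{4}\Big\rfloor,\qquad
\ell=\Big\lfloor\min\Big\{\frac{k-1}{h},\ \log_2\frac{N}{2h}\Big\}\Big\rfloor,\qquad n=h\ell .
\]
We claim that $n\ge k_*/16$. If $\min\{\Gamma,k,N\}$ is $k$ or $N$, then already $h\ge k_*/8$. Otherwise $\Gamma/8\le h\le\Gamma/4$ and $\Gamma\le N$, so
\[
n\ge\tfrac12\min\{k-1,\ (\Gamma/8)\log_2(2N/\Gamma)\}\ge k_*/16 .
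\]

(2) \emph{The training set.} Single out a coordinate vector $e_0$ and $h$ disjoint groups of $\ell$ other coordinates. Let $\mathcal X$ consist of all vectors $x=\gamma e_0+\gamma\sqrt{h/\ell}\,s$, where $s$ has entries $\pm1$ on one group and vanishes elsewhere. For each $x\in\mathcal X$ take the examples $(x,1)$ and $(-x,0)$. This gives $2h2^\ell\le N$ examples, and we repeat some of them to reach $N$. Condition \eqref{eq:margin} holds with $u=(e_0,0)$, because
\[
1+\|x\|^2=1+\gamma^2(1+h)\le1+R^2/2\le R^2 .
\]

(3) \emph{A necessary condition for termination.} For $y\in\R^k$, let $y_0=y\cdot e_0$, and let $y'$ be the restriction of $y$ to the $n$ grouped coordinates. Define the subadditive function
\[
\Psi(y)=\|y'\|_1/\sqrt n-y_0 .
\]
A correct classifier has $w\cdot x+b>0\ge-w\cdot x+b$, and so $w\cdot x>0$, for all $x\in\mathcal X$. Choosing the signs $s$ against $w$ shows that $w$ has $\ell_1$-norm at most $\sqrt{\ell/h}\,w_0$ on each group. Summing over the groups gives $\Psi(w)\le0$.

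After $t$ updates, $w$ is the sum of $S_t=\sum_{s\le t}\lambda_sr_s$ and $t$ vectors from $\mathcal X$. Each $x\in\mathcal X$ has $\Psi(-x)=2\gamma$. So $M=t$ implies $t\ge1$ and
\begin{equation}\label{eq:nec}
\Psi(S_t)\le2\gamma t .
\end{equation}

(4) \emph{The noise violates this condition for a long time.} By symmetry, whatever the orders, the $n+1$ relevant coordinates of $S_t$ are distributed as $\sigma W(t)$ at integer times, where $W$ is a standard Brownian motion in $\R^{n+1}$. The function $\Psi$ is $\sqrt2$-Lipschitz, and $\E\Psi(W(t))=\sqrt{2nt/\pi}>0.79\sqrt{nt}$. Gaussian concentration and L\'evy's maximal inequality give, for an absolute constant $c>0$,
\begin{gather*}
\Pr\big(\Psi(W(t))<0.7\sqrt{nt}\big)\le e^{-cn},\\
\Pr\Big(\sup_{t\le t'\le1.001t}\|W(t')-W(t)\|>0.1\sqrt{nt}\Big)\le2\Pr(\chi^2_{n+1}>10n)\le2e^{-cn}.
\end{gather*}
Outside these two events, $\Psi(W(t'))\ge\frac12\sqrt{nt'}$ throughout $[t,1.001t]$.

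Let $T=\sigma^2n/(16\gamma^2)$. The times $1\le t<T$ are covered by $O(\ln(2+T))$ such intervals. Since $n\ge(C/16)\ln\ln(16+\sigma/\gamma)$, the total failure probability $O(e^{-cn}\ln(2+T))$ is at most $1/2$ for a large absolute constant $C$. On the complementary event,
\[
\Psi(S_t)\ge\tfrac12\sigma\sqrt{nt}>2\gamma t\qquad(1\le t<T).
\]
By \eqref{eq:nec}, this gives $M\ge T\ge\sigma^2k_*/(256\gamma^2)$. \qed

\end{document}
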